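# Training Hybrid Policies Without the Cross Term: A Sharp Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a control problem with discrete and continuous actions, the gradient for the continuous controller is the sum of a pathwise term and a cross term. Alvo, Russo and Kanoria (2026) show that the cross term is small near a discrete best response, and propose dropping it so that the two components can be trained separately. We ask how much faster the discrete component must learn for this training to converge.

For natural policy gradient without entropy regularization, no constant ratio of learning rates is enough. On a two-period quadratic problem that the full gradient solves, the cost stays bounded away from the optimum at every constant or polynomially growing ratio. The ratio must grow exponentially, and the critical exponent is $\Lambda/4$ for an explicit problem constant $\Lambda$. Above it, training reaches best responses and stationary points on every smooth instance, and the factor $1/4$ cannot be lowered. With a small entropy coefficient $\lambda$, the critical ratio is asymptotically $\Lambda/(4\lambda)$. Finally, one imitation step on replayed trajectories removes the threshold and keeps training decentralized.

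## 1 Introduction

Many control problems pair a choice among finitely many modes with a continuous input. A differentiable simulator gives accurate gradients for the continuous input, provided that the sampled modes are held fixed. But changing the input moves later states, and hence changes later modes. In the Hybrid Policy Optimization (HPO) framework of Alvo, Russo and Kanoria [1], these two effects are the *pathwise (PW) term* and the *cross term* of the gradient.

The cross term is noisy, and computing it requires differentiating the discrete policy. Theorem 2 of [1] bounds it by a multiple of that policy's suboptimality. This motivates the algorithm HPONoCross, which omits it.

That bound concerns a single pair of policies. During training, each continuous update moves the best response that the discrete learner is chasing. The usual remedy is to give the chasing learner a larger learning rate. How much larger must it be?

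The answer turns on a feature of softmax policies. Their logits accumulate past updates, so a sharp decision boundary is hard to move. What matters is the learning-rate ratio divided by the accumulated inverse temperature. We call this quantity the *refresh rate*.

**Main contributions.**

1. **Convergence above a threshold.** Suppose the refresh rate stays above a constant larger than $\Lambda/4$. Then training without the cross term is a descent method, the best-response gap vanishes, and all limit points are stationary (Theorem 1). Initialization may be far from optimal, and the policy may become deterministic.
2. **Failure below it.** The factor $1/4$ is optimal (Theorem 2). With constant learning rates and vanishing entropy, the refresh rate tends to zero. On our example, training then fails from every initialization except an exactly symmetric one, however large the ratio.
3. **Removing the threshold.** If the discrete learner imitates its own recorded actions on replayed states, the same guarantees hold at every ratio (Theorem 3). The threshold also disappears locally when the continuous class contains an optimal controller (Proposition 1).

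**Overview of related work.** The closest work is [1], whose gradient formula builds on Schulman et al. [2]. It compares training with and without the cross term experimentally. We know of no earlier convergence theorem or counterexample for HPONoCross. Gao et al. [3] estimate a similar term by rerunning a simulator. You et al. [4] drop derivatives through the input of a continuous policy and interpret the result as distillation of an improved open-loop plan. Our imitation step is related in spirit. Its exactness comes from the reduction to Markov policies of Derman and Strauch [5].

Two-timescale methods go back at least to Borkar [6]. For min-max games, Fiez and Ratliff [7] show that a finite ratio stabilizes strict local equilibria. Ha [8] determines the order of the finite ratio needed under a Polyak–Łojasiewicz condition, using limit cycles for the lower bound. In our setting the learners share one objective, yet no finite ratio suffices. Gradients that ignore a shift in distribution also arise in performative prediction [9], where Mendler-Dünner et al. [10] prove a sharp threshold on the size of the shift. Here a second learner controls the shift.

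Natural policy gradient [11, 12] is known to average past action values [13, 14], and geometrically increasing steps are known to accelerate it [14, 15]. Cai et al. [16] trace slow convergence in zero-sum games to a failure to forget. We find that once the cross term is dropped, the rate of forgetting decides whether training converges at all. One of our proofs uses volume expansion, a standard tool in game dynamics (see, e.g., [17]).

**Limited scope.** We use exact gradients, a finite horizon and smooth additive noise. We model the discrete learner by natural policy gradient, an idealization of the PPO updates in [1]. Theorems 1 and 2 are in continuous time. The threshold is sharp in the worst case, and a given instance may need less. Our results do not contradict the theorems or experiments of [1].

## 2 Problem Description

### 2.1 Hybrid MDPs with exogenous noise

There are periods $t=0,\dots,T-1$, states $s_t\in\mathbb R^n$ with $s_0$ fixed, and modes $x_t$ in a finite set $\mathcal X$. The discrete policy draws $x_t\sim\pi_t(\cdot\mid s_t)$. A controller with parameter $\kappa\in\mathbb R^d$ then applies the continuous action $b_t=b_t^\kappa(s_t,x_t)$. After substituting this controller, we write the cost as $c_t^\kappa(s_t,x_t)$ and the dynamics as
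$$s_{t+1}=f_t^\kappa(s_t,x_t)+\xi_t .$$

For an entropy coefficient $\lambda\ge0$, set $V_T=0$ and
$$Q_t(s,x)=c_t^\kappa(s,x)+\mathbb E\,V_{t+1}\big(f_t^\kappa(s,x)+\xi_t\big),\qquad V_t(s)=\sum_x\pi_t(x\mid s)\big[Q_t(s,x)+\lambda\log\pi_t(x\mid s)\big].$$
The objective, the best-response value and the best-response gap are
$$J_\lambda(\kappa,\pi)=V_0(s_0),\qquad F_\lambda(\kappa)=\min_\pi J_\lambda(\kappa,\pi),\qquad \epsilon=J_\lambda-F_\lambda .$$
We omit the subscript when $\lambda=0$, and put $J^*=\min F$. We write $Q_t^*,V_t^*$ for the optimal value functions given $(\kappa,\lambda)$.

A point $\bar\kappa$ is *stationary* for $F_\lambda$ if $F_\lambda(\kappa)\le F_\lambda(\bar\kappa)+O(|\kappa-\bar\kappa|^2)$ near $\bar\kappa$. This forces $\nabla F_\lambda(\bar\kappa)=0$ whenever the gradient exists.

**Assumption 1 (Regularity).** The maps $f_t^\kappa(s,x)$ and $c_t^\kappa(s,x)$ are $C^\infty$ in $(s,\kappa)$. The $\xi_t$ are i.i.d. with a compactly supported $C^\infty$ density $\rho$. Finally, $F(\kappa)\to\infty$ as $|\kappa|\to\infty$.

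### 2.2 A two-period example

**Example 1 (Regulator with a switched input).** Fix $\alpha\in(0,\frac14)$. Let $T=2$, $n=d=1$, $s_0=0$ and $\mathcal X=\{-1,1\}$. The controller is constant, $b_0=b_1=\kappa$. The dynamics and costs are
$$s_1=b_0+\xi_0,\qquad c_0=\tfrac\alpha2b_0^2,\qquad c_1=\tfrac12\big(s_1-\tfrac12b_1+\tfrac12x_1\big)^2 .$$
The mode $x_0$ has no effect. Take any smooth, compactly supported, even density $\rho$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac14,\frac14]$, is positive on $[-6,6]$, and has $\mathbb E|\xi_0|\le1$.

Here $F$ is $\alpha$-strongly convex with minimizer $0$ (Appendix B.2). Any failure of training is therefore due to the dynamics, since $F$ has no other stationary point.

## 3 Gradient terms and training dynamics

**The mixed gradient.** With the noise and modes fixed, the state is a smooth function $s_t(\kappa)$ with Jacobian $Z_t$. Let $A_t=Q_t+\lambda\log\pi_t-V_t$ be the advantage. As in [1], $\nabla_\kappa J_\lambda=g+C$, where
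$$g=\mathbb E\sum_t\nabla_\kappa\big[c_t^\kappa(s_t(\kappa),x_t)\big],\qquad C=\mathbb E\sum_tA_t(s_t,x_t)\,Z_t^\top\nabla_s\log\pi_t(x_t\mid s_t)\tag{1}$$
are the PW term and the cross term.

**Training without the cross term.** Write $\pi_t(x\mid s)\propto e^{\ell_t(s,x)}$, with logits that sum to zero over $x$. Let $Q_t^\circ$ be $Q_t$ minus its unweighted average over $x$. In training time $\tau$, we study the flow
$$\dot\kappa=-g,\qquad\dot\ell_t=-\eta\,(Q_t^\circ+\lambda\ell_t).\tag{2}$$
The second equation is natural policy gradient. The *learning-rate ratio* $\eta(\tau)>0$ is continuous. The entropy coefficient $\lambda(\tau)\ge0$ is $C^1$ and nonincreasing, with limit $\lambda_\infty$.

**The refresh rate.** Given $\beta(0)\ge0$, define the inverse temperature $\beta$ and the refresh rate $r$ by
$$\dot\beta=\eta(1-\lambda\beta),\qquad r=\eta/\beta .$$
Put $\bar Q_t=-\ell_t/\beta$. For $\tau>0$, direct differentiation gives
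$$\frac{d}{d\tau}\bar Q_t=r\,(Q_t^\circ-\bar Q_t),\qquad\frac{d}{d\tau}\frac1\beta=r\Big(\lambda-\frac1\beta\Big).\tag{3}$$
Thus $\pi_t$ is a softmax of a moving average of action values, and the average forgets at rate $r$. For $\lambda=0$ and constant $\eta$, we have $r\sim1/\tau$ whatever the value of $\eta$.

**The constant $\Lambda$.** Let $\mathcal K$ be a closed ball whose interior contains the sublevel set
$$\big\{\kappa:\ F(\kappa)\le J(\kappa(0),\pi(0))+\lambda(0)\,T\log|\mathcal X|\big\}.\tag{4}$$
Choose closed balls $\mathcal S_t$ with $s_0\in\operatorname{int}\mathcal S_0$ and $f_t^\kappa(\mathcal S_t,x)+\operatorname{supp}\rho\subset\operatorname{int}\mathcal S_{t+1}$ for all $x$ and $\kappa\in\mathcal K$. Let $L_t,G_t,H_t$ satisfy
$$\|Z_t\|\le L_t,\qquad|\nabla_sQ_t^\circ|\le G_t,\qquad|\Delta_sQ_t^\circ|\le H_t,$$
where $\Delta_s$ is the Laplacian. These bounds are required over all policies, trajectories, $s\in\mathcal S_t$, $\kappa\in\mathcal K$ and $\lambda\le\lambda(0)$. Finite bounds exist by Appendix A.1. Define
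$$\Lambda=\sum_{t=1}^{T-1}L_t^2\big(G_t\|\nabla\rho\|_{L^1}+H_t\big).\tag{5}$$

We require $C^2$ initial logits with $|\nabla_s\ell_t|\le\beta(0)G_t$ and $|\Delta_s\ell_t|\le\beta(0)H_t$. The uniform policy always qualifies. If $G_t,H_t>0$, so do any $C^2$ logits once $\beta(0)$ is large enough.

## 4 The critical refresh rate is $\Lambda/4$

### 4.1 Finding 1: Training converges above the threshold

The logits have slope of order $\beta$, so a pointwise bound on the squared score has order $\beta^2$. Averaging over the state saves a factor of $\beta$. Let $D=\mathbb E\sum_tA_t(s_t,x_t)^2$.

**Lemma 1.** *Under Assumption 1, $|C|^2\le\Lambda\beta D$ along (2), as long as $\kappa$ has stayed in $\mathcal K$.*

The discrete learner lowers the objective at rate $\eta D=r\beta D$. The total rate of decrease is therefore at least
$$|g|^2-\sqrt\Lambda\,|g|\sqrt{\beta D}+r\beta D .$$
This quadratic form in $(|g|,\sqrt{\beta D})$ is positive definite exactly when $r>\Lambda/4$.

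**Theorem 1 (Convergence).** *Under Assumption 1, suppose $\eta\ge r_0\beta$ at all times, for some $r_0>\Lambda/4$. Then (2) has a solution for all $\tau\ge0$, with $\kappa\in\mathcal K$, and:*

1. *$J_\lambda+\lambda T\log|\mathcal X|$ is nonincreasing, and $\int_0^\infty(|g|^2+|C|^2)\,d\tau<\infty$.*
2. *The best-response gap $\epsilon$ tends to zero.*
3. *Every limit point of $\kappa$ is stationary for $F_{\lambda_\infty}$.*

Two schedules meet the hypothesis. Without entropy, take $\eta=r_0\beta(0)e^{r_0\tau}$ with $\beta(0)>0$. With entropy $\lambda(\tau)>0$, take $\eta=r_0/\lambda(\tau)$ and $\beta(0)\le1/\lambda(0)$, so that $\beta\le1/\lambda$ throughout. In the second case, the ratio rises in inverse proportion to the entropy coefficient as that coefficient is annealed.

### 4.2 Finding 2: Training can fail below the threshold

In Example 1, $Q_1^\circ(s,x)=x(s-\kappa/2)/2$. We can take $L_1=1$, $G_1=\frac12$ and $H_1=0$. Since $\|\rho'\|_{L^1}=2$, this gives $\Lambda=1$.

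We initialize with $\ell_0=0$ and $\ell_1(s,x)=-x(\beta s-m)/2$. The flow preserves this form, and $y=m/\beta$ is the policy's switching point. By Theorem 1, $J\to J^*$ whenever $r\ge r_0>\frac14$ and $\lambda_\infty=0$.

**Theorem 2 (Failure).** *For Example 1 there is $c_\alpha>0$, independent of the schedules and the initialization, such that the following hold.*

1. ***Slow refresh fails.*** *Suppose $\beta(0)>0$ and*
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\big(r+e^{-\beta/20}\big)\,du<\frac14-\alpha .$$
*Then $\limsup_{\tau\to\infty}J\ge J^*+c_\alpha$ for Lebesgue-almost every $(\kappa(0),y(0))$.*
2. ***Vanishing refresh fails permanently.*** *If $\beta\to\infty$ and $r\to0$, then $\liminf_{\tau\to\infty}J\ge J^*+c_\alpha$ for every $(\kappa(0),m(0))\ne(0,0)$.*
3. ***The ordinary gradient also fails.*** *Replace the logit update by $(\dot\beta,\dot m)=-\eta\nabla_{(\beta,m)}J$, with any constant $\eta>0$. Then $J\not\to J^*$ for every $(\kappa(0),m(0))\ne(0,0)$.*
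4. ***The full gradient succeeds.*** *In (2), replace $g$ by $g+C$, and take $\lambda=0$ and any constant $\eta>0$. Then $J\to J^*$ whenever $|\kappa(0)|\le1$ and $|m(0)|\le\beta(0)$.*

Part 2 covers every constant ratio with entropy annealed to zero. It also covers every ratio $\eta=(1+\tau)^q$, $q\ge0$, without entropy.

Part 1 shows that the constant is sharp, because $\alpha$ can be arbitrarily small while $\Lambda=1$. For $\lambda=0$ we have $\int_0^\tau r=\log(\beta(\tau)/\beta(0))$. Convergence from a set of positive measure therefore requires
$$\int_0^\tau\eta\,du\ \ge\ e^{(1/4-\alpha-o(1))\tau}.$$
For constant $\eta$ and $\lambda>0$ we have $r\to\eta\lambda$, and failure occurs if $\eta\lambda<\frac14-\alpha-e^{-1/(20\lambda)}$. Regularization bias cannot explain this failure, since that bias is $O(\lambda)$ while $c_\alpha$ does not depend on $\lambda$.

The mechanism is a feedback loop. Raising $\kappa$ pushes more states above the switching point, so mode $-1$ is used more often. With those modes held fixed, the PW term asks for a still larger $\kappa$. Moving the switching point to its best value $\kappa/2$ would stop this growth, but the switching point adjusts only at rate $r$.

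## 5 The threshold disappears under imitation or realizability

The discrete learner can instead move its boundary together with the states. Run $(\kappa,\pi)$ and record the noise and the modes. Replay both under a new controller $\kappa'$, which gives states $s_t'=s_t(\kappa')$. Define the *replay cost* and the *cloned policy* by
$$R(\kappa')=\mathbb E\sum_tc_t^{\kappa'}(s_t',x_t),\qquad\pi_t'(x\mid s)=\mathbb P(x_t=x\mid s_t'=s).$$
Then $\nabla R(\kappa)=g$. The cloned policy minimizes the log loss of predicting recorded modes from replayed states. Let $M>0$ bound $\|\nabla^2R\|$ on $\mathcal K$, uniformly over the recording policy.

**Lemma 2 (Replay).** *Under Assumption 1, for $\kappa,\kappa'\in\mathcal K$ and any $\pi$, we have $J(\kappa',\pi')=R(\kappa')$. Moreover, for every $\lambda\ge0$,*
$$F_\lambda(\kappa')\le J_\lambda(\kappa',\pi')\le J_\lambda(\kappa,\pi)+g^\top(\kappa'-\kappa)+\tfrac M2|\kappa'-\kappa|^2.\tag{6}$$

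So the PW term is the exact gradient of the cost when every change of controller is followed by cloning. This suggests the following algorithm, started from the uniform policy. Round $k$ has three steps.

1. **Continuous step.** Set $\kappa_{k+1}=\kappa_k-\zeta g_k$, where $g_k$ is the PW term at $(\kappa_k,\pi_k)$.
2. **Imitation step.** Let $\tilde\pi_k$ be the policy cloned from $(\kappa_k,\pi_k)$ under the controller $\kappa_{k+1}$.
3. **Discrete step.** Set $\pi_{k+1}\propto\tilde\pi_k^{\,1-\eta\lambda}e^{-\eta Q}$, with $Q$ evaluated at $(\kappa_{k+1},\tilde\pi_k)$.

The learners exchange only trajectories, and neither differentiates the other's policy. Without step 2, this is the Euler scheme for (2) with ratio $\eta/\zeta$.

**Theorem 3 (Convergence at every ratio).** *Under Assumption 1, fix $\lambda>0$. There is $c>0$ such that, for all $\zeta\in(0,1/M]$ and $\eta\in(0,1/\lambda]$, the iterates stay in $\mathcal K$ and*
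$$J_\lambda(\kappa_{k+1},\pi_{k+1})\le J_\lambda(\kappa_k,\pi_k)-\tfrac\zeta2|g_k|^2-c\,\eta\,\epsilon_{k+1}.$$
*Hence $\sum_k(|g_k|^2+\epsilon_k)<\infty$, and every limit point of $\kappa_k$ is stationary for $F_\lambda$.*

Example 1 uses a restricted controller class. Our last result shows that, at fixed entropy, a nondegenerate optimum can be unstable only under such a restriction.

**Proposition 1 (Realizable optima are stable).** *Under Assumption 1, fix $\lambda>0$. Suppose $\kappa^*\in\operatorname{int}\mathcal K$ minimizes $Q_t^*(s,x)$ over $\kappa$ for all $(t,s,x)$ simultaneously, and $\nabla^2F_\lambda(\kappa^*)\succ0$. Then $\kappa^*$, paired with its best response, is a locally exponentially stable equilibrium of (2) for every constant $\eta>0$.*

The first hypothesis holds if the class contains a controller that is optimal at every state and mode. This may help explain why dropping the cross term does little harm with the large networks used in [1].

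## 6 Conclusion

A cross term that vanishes at a best response can still be needed for stability. When it is dropped, the discrete learner must refresh its logits at a rate above $\Lambda/4$ in the worst case, which constant learning rates cannot sustain as entropy vanishes. One can raise the learning-rate ratio during annealing, or add an imitation step. Extending these guarantees to sampled gradients and approximate imitation remains open.

---

**Organization of the appendix.** Appendix A collects regularity facts and proves Lemmas 1 and 2. Appendix B proves the main results in the order in which they were stated.

## A Preliminaries

### A.1 Regularity and derivatives

Restrict to $s\in\mathcal S_t$, $\kappa\in\mathcal K$ and $\lambda\le\lambda(0)$. Then $V_t$ is bounded uniformly over policies. In the formula
$$Q_t(s,x)=c_t^\kappa(s,x)+\int V_{t+1}(s')\,\rho\big(s'-f_t^\kappa(s,x)\big)\,ds',\tag{7}$$
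derivatives in $s$ fall only on $c$, $f$ and $\rho$. Hence $Q_t$ is bounded in $C^2$ uniformly over policies, and $G_t,H_t$ can be taken finite. The constants $L_t$ and $M$ are finite by smoothness and compactness.

With $s_t=s_t(\kappa)$, we also have
$$J_\lambda=\mathbb E_\xi\sum_{x_0,\dots,x_{T-1}}\Big(\prod_t\pi_t(x_t\mid s_t)\Big)\sum_t\big[c_t^\kappa(s_t,x_t)+\lambda\log\pi_t(x_t\mid s_t)\big].\tag{8}$$
Give the logits the $C^2$ norm on the sets $\mathcal S_t$. Formula (8) and its analogue for $g$ show that $J_\lambda$ and $g$ are $C^1$ in $(\kappa,\ell,\lambda)$. Backward induction in (7) shows the same for $Q$, as a map into $C^2$. Thus (2) is a locally well-posed differential equation in a Banach space.

Now differentiate (8). Each score has conditional mean zero given the past. So the derivative of the term $\lambda\log\pi_t$ contributes nothing, and the weight on the period-$t$ score can be replaced by $A_t$. This proves (1). It also shows that the derivative in a logit direction $\delta\ell$ is
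$$\mathbb E\sum_tA_t(s_t,x_t)\,\delta\ell_t(s_t,x_t).\tag{9}$$

### A.2 Proof of Lemma 1

Let $E(u,\tau)=\exp(-\int_u^\tau\eta\lambda)$. Variation of constants gives
$$\ell_t(\tau)=E(0,\tau)\ell_t(0)-\int_0^\tau E(u,\tau)\,\eta\,Q_t^\circ\,du,\qquad\beta(\tau)=E(0,\tau)\beta(0)+\int_0^\tau E(u,\tau)\,\eta\,du.\tag{10}$$
Therefore $|\nabla\ell_t|\le\beta G_t$ and $|\Delta\ell_t|\le\beta H_t$.

For $t\ge1$, the density $d_t$ of $s_t$ is a mixture of translates of $\rho$. It is smooth, is supported in the interior of $\mathcal S_t$, and satisfies $\|\nabla d_t\|_{L^1}\le\|\nabla\rho\|_{L^1}$. Using $\sum_x\nabla\pi_t=0$ and then integrating by parts,
$$\begin{aligned}\mathbb E|\nabla_s\log\pi_t|^2&=\sum_x\int d_t\,\nabla\pi_t\cdot\nabla\ell_t\\&=-\sum_x\int\pi_t\big(\nabla d_t\cdot\nabla\ell_t+d_t\,\Delta\ell_t\big)\le\beta\big(G_t\|\nabla\rho\|_{L^1}+H_t\big).\end{aligned}$$
Since $Z_0=0$, the Cauchy–Schwarz inequality in (1) yields
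$$|C|^2\le D\sum_{t\ge1}L_t^2\,\mathbb E|\nabla_s\log\pi_t|^2\le\Lambda\beta D.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

We follow the argument of [5]. We claim that $(s_t',x_t)$ has the law of the period-$t$ state and mode under $(\kappa',\pi')$. The initial states agree. If the state laws agree in period $t$, then the joint laws agree by the definition of $\pi_t'$. Since $\xi_t$ is independent of $(s_t',x_t)$, the state laws then agree in period $t+1$. Hence $J(\kappa',\pi')=R(\kappa')$.

Both $s_t$ and $s_t'$ are determined by the history before $x_t$ is drawn, so
$$\pi_t'(\cdot\mid s_t')=\mathbb E\big[\pi_t(\cdot\mid s_t)\,\big|\,s_t'\big].\tag{11}$$
By concavity of entropy, the expected entropy of the cloned policy is at least that of the original. Thus
$$J_\lambda(\kappa',\pi')-J_\lambda(\kappa,\pi)\le R(\kappa')-R(\kappa).$$
Taylor's theorem for $R$ gives (6). $\blacksquare$

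## B Proofs of the main results

### B.1 Proof of Theorem 1

**Descent.** Let $W=J_\lambda+\lambda T\log|\mathcal X|$. Then $W\ge J\ge F(\kappa)$ and $\partial_\lambda W\ge0$.

The function $Q_t^\circ+\lambda\ell_t$ differs from $A_t$ by a function of $s$ alone, and $A_t$ has conditional mean zero. By (9), the logit update therefore contributes $-\eta D$ to $\dot W$. Using $\dot\lambda\le0$ and Lemma 1,
$$\dot W\le-|g|^2+\sqrt\Lambda\,|g|\sqrt{\beta D}-r_0\beta D\le-c_0\big(|g|^2+\beta D\big)$$
for some $c_0>0$, because $4r_0>\Lambda$.

It follows that $\kappa$ stays in the compact set (4), inside the interior of $\mathcal K$. By (10), the logits are bounded in $C^2$ on bounded time intervals, and so is the vector field. The solution is therefore global. Integrating the last display, and using Lemma 1 again, proves part 1.

**Best response.** Fix a window length $w$. Since $\dot\kappa\in L^2$ and $\lambda$ converges, the oscillation of $(\kappa,\lambda)$ on $[\tau-w,\tau]$ tends to zero. By uniform continuity, the same holds for $Q_t^*$ in the supremum norm.

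We prove $\|V_t-V_t^*\|_\infty\to0$ by backward induction. The case $t=T$ is trivial. If the claim holds for $t+1$, then $\|Q_t-Q_t^*\|_\infty\to0$.

For $\tau\ge1$, the moving averages in (3) are bounded. They put weight at most $e^{-r_0w}$ on times before $\tau-w$. Letting $\tau\to\infty$ and then $w\to\infty$ gives
$$\|\bar Q_t-(Q_t^*)^\circ\|_\infty\to0,\qquad\beta^{-1}-\lambda\to0 .$$
The distribution $\pi_t(\cdot\mid s)$ minimizes $\langle p,\bar Q_t\rangle+\beta^{-1}\langle p,\log p\rangle$ over distributions $p$ on $\mathcal X$. It therefore minimizes $\langle p,Q_t^*\rangle+\lambda\langle p,\log p\rangle$ up to an error of at most
$$2\|\bar Q_t-(Q_t^*)^\circ\|_\infty+|\beta^{-1}-\lambda|\log|\mathcal X|\to0 .$$
The minimum of the latter expression is $V_t^*(s)$, which closes the induction. Taking $t=0$ proves part 2.

**Stationarity.** Suppose $\tau_j\to\infty$ and $\kappa(\tau_j)\to\bar\kappa$. Since $g\in L^2$, there are times $\tau_j'\in[\tau_j,\tau_j+1]$ with $g(\tau_j')\to0$ and $\kappa(\tau_j')\to\bar\kappa$. Pass to the limit in (6) along these times, using part 2. We obtain
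$$F_{\lambda_\infty}(\kappa')\le F_{\lambda_\infty}(\bar\kappa)+\tfrac M2|\kappa'-\bar\kappa|^2\qquad\text{for all }\kappa'\in\mathcal K.$$
Since $\bar\kappa\in\operatorname{int}\mathcal K$, this proves part 3. $\blacksquare$

### B.2 Proof of Theorem 2

**Reduction to the plane.** Write $\xi=\xi_0$, $a=\frac14+\alpha$, $\mu=\frac14-\alpha$ and $J_c=\frac12\mathbb E\xi^2+\frac18$. Expanding the cost gives
$$J=J_c+\tfrac a2\kappa^2+\tfrac12\mathbb E\big[x_1(\xi+\kappa/2)\big],\qquad F=J_c+\tfrac a2\kappa^2-\tfrac12\mathbb E|\xi+\kappa/2|.\tag{12}$$
Thus $F$ is even and $F''=a-\rho(\kappa/2)/4\ge\alpha$.

Under the policy, $\mathbb E[x_1\mid s_1]=-\tanh(\beta(s_1-y)/2)$. Define
$$h_\beta(u)=\tfrac12\mathbb E\tanh\big(\beta(u+\xi)/2\big),\qquad k_\beta(v)=\tfrac\beta4\operatorname{sech}^2(\beta v/2).$$
Here $k_\beta$ is a probability density, $h_\beta$ is odd, and $h_\beta'=k_\beta*\rho$. The PW term is $g=a\kappa+\frac14\mathbb Ex_1$. Hence (2) and (3) become
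$$\dot\kappa=-a\kappa+\tfrac12h_\beta(\kappa-y),\qquad\dot y=r\,(\kappa/2-y).\tag{13}$$

Let $B=[-\frac1{10},\frac1{10}]^2$. The density $k_\beta$ gives mass $\tanh(\beta/40)\ge1-2e^{-\beta/20}$ to $[-\frac1{20},\frac1{20}]$. Since $\rho=1$ on $[-\frac14,\frac14]$,
$$1-2e^{-\beta/20}\le h_\beta'(u)\le1\qquad\text{for }|u|\le\tfrac15.\tag{14}$$

**Excess cost away from the origin.** Strong convexity gives $J-J^*\ge\alpha\kappa^2/2+(J-F(\kappa))$. At a state $s$ between $y$ and $\kappa/2$, the policy picks the worse mode with probability at least $\frac12$, at an extra cost of $|s-\kappa/2|$. If $|\kappa|\le\frac1{10}$, the density of $s_1$ equals $1$ within distance $\frac1{20}$ of $\kappa/2$. In that case
$$J-F(\kappa)\ge\tfrac14\min\big\{|y-\kappa/2|,\tfrac1{20}\big\}^2 .$$
So for each neighborhood $U$ of the origin there is $c(U)>0$, independent of $\beta>0$, such that
$$J\ge J^*+c(U)\qquad\text{whenever }(\kappa,y)\notin U.\tag{15}$$

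**Part 1.** By (14), the divergence of the vector field (13) on $B$ is at least $\mu-e^{-\beta/20}-r$. For an integer $j$, let $E_j$ be the closed set of positions at time $j$ whose trajectories remain in $B$ from then on. Liouville's formula gives, for all $\tau\ge j$,
$$\operatorname{area}(B)\ge\operatorname{area}(E_j)\,\exp\int_j^\tau\big(\mu-e^{-\beta/20}-r\big)\,du .$$
By hypothesis the integral is unbounded above, so $E_j$ has area zero. The flow map from time $0$ to time $j$ is a diffeomorphism. Hence almost every trajectory lies outside $B$ at arbitrarily late times, and (15) applies.

**A repulsion estimate.** Set
$$\nu=\frac1{4\mu}-1>0,\qquad z=\kappa-\frac y{2\mu},\qquad N=\max\{|z|/\nu,\ |y|\}.$$
Then $N$ is a norm on the $(\kappa,y)$ plane. Suppose that at some time $N>0$ and
$$\dot\kappa=\mu\kappa-\tfrac12y+e_1,\qquad\dot y=r\,(\kappa/2-y+e_2),\qquad0<r\le\delta,\quad|e_1|,|e_2|\le\delta N.\tag{16}$$
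We claim that if $\delta=\delta(\alpha)$ is small enough, the right derivative of $N$ is at least $\nu rN/4$.

Indeed, $\dot y=r(z/2+\nu y+e_2)$ and $\dot z=\mu z+e_1-\dot y/(2\mu)$. If $|y|=N$, then
$$\tfrac d{d\tau}|y|\ge r(\nu/2-\delta)N\ge\nu rN/4 .$$
If $|z|/\nu=N$, then
$$\tfrac d{d\tau}|z|/\nu\ge(\mu-O(\delta))N\ge\nu rN/4 .$$
This proves the claim.

**Part 2.** In the coordinates $(\kappa,m)$ the flow is regular even when $\beta(0)=0$, with $\dot m=\eta(\kappa/2-\lambda m)$. The origin is a solution. By uniqueness, every other solution has $N>0$ for all $\tau>0$.

Fix $\delta'=\delta'(\alpha)>0$ with $\{N\le\delta'\}\subset B$. By (13) and (14), condition (16) holds on $B$ at all large times, with $e_2=0$ and $|e_1|\le e^{-\beta/20}|\kappa-y|$. Also $\int^\infty r\,d\tau=\infty$, since $r\ge\dot\beta/\beta$ and $\beta\to\infty$. The repulsion estimate then shows that eventually $N\ge\delta'$ at all times.

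Set $c_\alpha=c(\{N<\delta'\})$. By (15), this constant works for both parts 1 and 2.

**Part 3.** Regard $J$ as a function of $(\kappa,y,\beta)$. Differentiating (12) gives
$$\partial_yJ=\int k_\beta(v)\,(v+y-\kappa/2)\,\rho(v+y-\kappa)\,dv,\tag{17}$$
$$\beta\,\partial_\beta J=-\int k_\beta(v)\,v\,(v+y-\kappa/2)\,\rho(v+y-\kappa)\,dv .$$
By the chain rule, the ordinary gradient flow in $(\beta,m)$ satisfies
$$\dot y=-\frac\eta{\beta^2}\Big[(1+y^2)\,\partial_yJ-y\beta\,\partial_\beta J\Big].$$

Suppose that $J\to J^*$. Then $\kappa\to0$, and $\tanh((\beta s-m)/2)\to\operatorname{sgn}(s)$ in measure near $s=0$. This forces $\beta\to\infty$ and $y\to0$.

We have $\int k_\beta(v)v\rho(v)\,dv=0$ and $\int k_\beta(v)|v|\,dv=O(1/\beta)$. Since $\rho$ is Lipschitz,
$$\partial_yJ=(y-\kappa/2)\,h_\beta'(\kappa-y)+O(N/\beta),\qquad\beta\,\partial_\beta J=O(1/\beta).$$
Hence (16) holds at all large times, with $\eta/\beta^2$ in place of $r$.

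The set $\{\kappa=m=0\}$ is invariant, so $N>0$ by uniqueness. The repulsion estimate makes $N$ eventually increasing, which contradicts $N\to0$.

**Part 4.** Now $\dot J=-|g+C|^2-r\beta D$, so $J$ is nonincreasing. Since $\mathbb E[x_1\mid\xi]$ is nonincreasing in $\xi$, we have $\mathbb E[x_1\xi]\le0$. Thus (12) gives $J-J_c\le\frac12$ initially. It also gives $J-J_c\ge\kappa^2/8-|\kappa|/4-\frac12$ at all times. Hence $|\kappa|\le4$, and then $|y|\le2$ by the equation for $y$ in (13).

The rate $r=\eta/(\beta(0)+\eta\tau)$ is eventually below $1$ and is not integrable. Since $J$ is bounded below, there are times tending to infinity along which $g+C\to0$ and $\beta D\to0$. Passing to a subsequence, we may assume $(\kappa,y)\to(\bar\kappa,\bar y)$. Along these times,
$$\beta D=\int k_\beta(s-y)\,(s-\kappa/2)^2\rho(s-\kappa)\,ds\ \longrightarrow\ (\bar y-\bar\kappa/2)^2\rho(\bar y-\bar\kappa).$$
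As $|\bar y-\bar\kappa|\le6$, the density is positive, so $\bar y=\bar\kappa/2$.

In this example $C=-\partial_yJ$, which tends to zero by (17). Moreover,
$$g\to a\bar\kappa-\tfrac14\mathbb E\operatorname{sgn}(\xi+\bar\kappa/2)=F'(\bar\kappa).$$
Therefore $\bar\kappa=\bar y=0$, and $J\to J^*$ along these times. Monotonicity of $J$ gives convergence along the whole trajectory. $\blacksquare$

### B.3 Proof of Theorem 3

**Steps 1 and 2.** Suppose inductively that $J_\lambda(\kappa_k,\pi_k)\le J_\lambda(\kappa_0,\pi_0)$. Consider the segment $\kappa_k-ug_k$ for $0\le u\le\zeta$. As long as it stays in $\mathcal K$, inequality (6) and the bound $F\le F_\lambda+\lambda T\log|\mathcal X|$ place it in the set (4). That set lies in the interior of $\mathcal K$, so by continuity the whole segment stays in $\mathcal K$. Then (6) gives
$$J_\lambda(\kappa_{k+1},\tilde\pi_k)\le J_\lambda(\kappa_k,\pi_k)-\tfrac\zeta2|g_k|^2.\tag{18}$$

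**Probabilities stay bounded below.** Let $\Omega$ bound $|Q_t(s,x)-Q_t(s,x')|$ over all policies, $s\in\mathcal S_t$ and $\kappa\in\mathcal K$. Consider the inequalities
$$\pi_t(x\mid s)\le e^{\Omega/\lambda}\,\pi_t(x'\mid s)\qquad\text{for all }t,s,x,x'.$$
The uniform policy satisfies them. Cloning preserves them almost everywhere by (11), and we take the cloned policy to be uniform on the exceptional null set. Step 3 preserves them because $(1-\eta\lambda)\Omega/\lambda+\eta\Omega=\Omega/\lambda$. Hence all probabilities are at least $p_0=e^{-\Omega/\lambda}/|\mathcal X|$.

**Step 3.** Fix $(t,s)$. Let $\tilde p$ and $p^+$ be the distributions of the mode under $\tilde\pi_k$ and $\pi_{k+1}$. With $Q$ evaluated at $(\kappa_{k+1},\tilde\pi_k)$, define
$$\Psi_{t,s}(p)=\langle p,Q_t(s,\cdot)\rangle+\lambda\langle p,\log p\rangle .$$
Let $p^*$ minimize $\Psi_{t,s}$, and put
$$\delta_t(s)=\Psi_{t,s}(\tilde p)-\Psi_{t,s}(p^*)=\lambda\,\mathrm{KL}(\tilde p\,\|\,p^*).$$

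The update $p^+$ minimizes $\Psi_{t,s}(p)+(\eta^{-1}-\lambda)\,\mathrm{KL}(p\,\|\,\tilde p)$. We compare it with $p_\theta=(1-\theta)\tilde p+\theta p^*$. Convexity gives $\Psi_{t,s}(p_\theta)\le\Psi_{t,s}(\tilde p)-\theta\delta_t(s)$. Bounding KL by the $\chi^2$ divergence and then using Pinsker's inequality,
$$\mathrm{KL}(p_\theta\,\|\,\tilde p)\le\frac{\theta^2\|p^*-\tilde p\|_1^2}{p_0}\le\frac{2\theta^2\delta_t(s)}{\lambda p_0}.$$
The choice $\theta=\eta\lambda p_0/4$ yields
$$\Psi_{t,s}(p^+)\le\Psi_{t,s}(\tilde p)-\tfrac18\eta\lambda p_0\,\delta_t(s).\tag{19}$$

At the fixed controller $\kappa_{k+1}$, telescoping gives the performance difference identity [18]: for every policy $\hat\pi$,
$$J_\lambda(\hat\pi)-J_\lambda(\tilde\pi_k)=\mathbb E_{\hat\pi}\sum_t\big[\Psi_{t,s_t}(\hat\pi_t(\cdot\mid s_t))-V_t(s_t)\big],$$
where $V_t(s)=\Psi_{t,s}(\tilde p)$. Applied to a best response $\pi^*$, it gives
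$$J_\lambda(\tilde\pi_k)-F_\lambda(\kappa_{k+1})\le\mathbb E_{\pi^*}\sum_t\delta_t(s_t).$$

Since $\pi_{k+1}\ge p_0\pi^*$, each state law under $\pi_{k+1}$ dominates $p_0^T$ times the corresponding law under $\pi^*$. Applying the identity to $\pi_{k+1}$ and using (19),
$$J_\lambda(\tilde\pi_k)-J_\lambda(\pi_{k+1})\ge c\,\eta\,\big(J_\lambda(\tilde\pi_k)-F_\lambda(\kappa_{k+1})\big)\ge c\,\eta\,\epsilon_{k+1},\qquad c=\tfrac18\lambda p_0^{T+1}.$$
Together with (18), this is the stated inequality, and it closes the induction. Summing over $k$ gives $\sum_k(|g_k|^2+\epsilon_k)<\infty$. Stationarity of limit points follows by passing to the limit in (6). $\blacksquare$

### B.4 Proof of Proposition 1

Let $\ell^*=-(Q^*)^\circ/\lambda$ be the best-response logits at $\kappa^*$. For every $(t,s,x)$,
$$Q_t(\kappa,\ell)\ge Q_t^*(\kappa)\ge Q_t^*(\kappa^*)=Q_t(\kappa^*,\ell^*).$$
So the derivative of $Q$ in $(\kappa,\ell)$ vanishes at $(\kappa^*,\ell^*)$. The logit equation therefore linearizes to $\frac d{d\tau}\delta\ell=-\eta\lambda\,\delta\ell$.

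The advantage vanishes at $(\kappa^*,\ell^*)$. With $\ell=\ell^*$ fixed, it is $o(|\kappa-\kappa^*|)$ uniformly, because the derivative of $Q$ is zero. By (1), $C=o(|\kappa-\kappa^*|)$ as well.

The function $J_\lambda(\cdot,\ell^*)$ lies above $F_\lambda$ and touches it at their common minimizer $\kappa^*$. Consequently, at $(\kappa^*,\ell^*)$,
$$g=0,\qquad\partial_\kappa g=\nabla_\kappa^2J_\lambda\succeq\nabla^2F_\lambda(\kappa^*)\succ0 .$$
The linearization of (2) is thus a bounded block-triangular operator with diagonal blocks $-\nabla_\kappa^2J_\lambda$ and $-\eta\lambda I$. Its spectrum is a finite set of negative numbers. The principle of linearized stability gives local exponential stability. $\blacksquare$
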